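\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\RR{\overline{\mathbb{R}}}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\h{\mathbf{I}}

\begin{document}

\begin{center}
{\large\bf Epi-Convergence of Expectation Functions via Lipschitz Minorants}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip

\noindent {\bf Abstract}. We give a short proof of the theorem of Feinberg, Kasyanov, and Royset on epi-convergence of expectation functions with varying integrands and weakly convergent probabilities. One formula produces bounded Lipschitz functions that, up to a tail term, lie below all the late integrands. The theorem and its parametric Fatou's lemma then follow, on arbitrary metric spaces, from the definition of weak convergence and the monotone convergence theorem. We also shorten the proof of the same authors' Fatou's lemma on Suslin spaces. The epi-convergence theorem they state in that setting needs an additional assumption. We give a counterexample and prove a corrected version.

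\baselineskip=15pt

\section{Introduction}

Epi-convergence is the property that lets one pass to the limit in a sequence of minimization problems; see \cite[Chapter 7]{VaAn}. In stochastic optimization and statistics the objective is an expectation, and an approximation may alter both the probability and the integrand. Feinberg, Kasyanov, and Royset \cite[Theorem 3.7]{FKR} show that epi-convergence holds in this situation if the probabilities converge weakly and the integrands satisfy one-sided conditions of convergence and uniform integrability. In this paper, we prove their theorem directly and in full generality.

Results for a fixed integrand go back to \cite{DupacovaWets} for weakly convergent probabilities. Empirical distributions are treated in \cite{ArtsteinWets,Hess}, and \cite{HessSeri} covers general approximations through assumptions on Pasch-Hausdorff envelopes. The passage to varying integrands in \cite[Theorem 3.7]{FKR} rests on a series of Fatou's lemmas for varying measures. The lemma for nonnegative functions on locally compact spaces is in \cite{Serfozo}. For general metric spaces, \cite{FKZ} gives a simplified proof and an extension to functions with suitable minorants. This is carried over to asymptotically uniformly integrable negative parts in \cite{FKL}, and then in \cite{FKR} to functions whose positive and negative parts may both have infinite integrals. Later work invokes the last of these results; see \cite[Proposition 3.1]{TianRoyset}. For uniformly bounded functions, \cite[Lemma 3.3]{AGS} has a different proof based on level sets.

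The present proof uses none of these results, nor the portmanteau theorem. It consists of a single pointwise inequality, which we integrate and take to the limit. The ingredients are known. Infima over tails of the sequence, followed by monotone convergence, are used in \cite{FKZ}, and the splitting of an integrand at a level $-K$ is used in \cite{FKL}. Approximation from below by Lipschitz functions is the standard way of extending weak convergence to semicontinuous test functions, and the inf-max form we choose is the convolution studied in \cite{SeegerVolle}. Our contribution is to combine these operations into one bounded test function, which makes the intermediate lemmas and their case distinctions unnecessary.

We also revisit the other setting of \cite{FKR}, where the probabilities are arbitrary and the decision space is Suslin. The parametric Fatou's lemma \cite[Lemma 3.1]{FKR} turns out to follow from the triangle inequality and monotone convergence. The epi-convergence result \cite[Theorem 3.2]{FKR} is false as stated, and we identify the missing assumption. All references to \cite{FKR} concern the arXiv version of August 2022.

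The setting is that of \cite{FKR}. Let $\RR:=[-\infty,+\infty]$ and $\N:=\{1,2,\dots\}$. Given a probability $P$ on a measurable space $(\Xi,\F)$ and a function $g:\Xi\to\RR$ that is measurable for the $P$-completion of $\F$, we put
\[
\E^P[g]:=\int_\Xi g_+\,dP-\int_\Xi g_-\,dP,\qquad g_\pm:=\max\{\pm g,0\},
\]
where the value is $+\infty$ whenever the first integral is infinite. Throughout, $(\X,d_\X)$ is a metric space. An {\em integrand} is a function $f:\Xi\times\X\to\RR$ that is measurable in its first argument, and its {\em expectation function} is
\[
E^P[f](x):=\E^P\big[f(\xi,x)\big],\qquad x\in\X.
\]
A metric space $(\Xi,d_\Xi)$ carries its Borel $\sigma$-algebra $\B(\Xi)$. Probabilities $P^\nu$ on it {\em converge weakly} to $P$ if $\E^{P^\nu}[g]\to\E^P[g]$ for every bounded continuous $g$. Indicators of events are written $\h\{\cdot\}$, and $0\cdot(\pm\infty)=0$.

After the definitions in Section 2, we turn to the main results in Section 3 and to two consequences in Section 4. The appendix proves the Fatou's lemma for Suslin spaces.

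\section{Preliminaries}

For $h^\nu:\X\to\RR$ and $x\in\X$, the joint lower limit is
\[
\liminf_{(\nu,y)\to(+\infty,x)}h^\nu(y):=\sup_{n\in\N}\ \inf_{(\nu,y)\in N_n(x)}h^\nu(y),
\]
where
\[
N_n(x):=\big\{(\nu,y)\in\N\times\X\,:\,\nu\ge n,\ d_\X(y,x)<1/n\big\}.
\]
Upper limits are defined symmetrically. The same definitions apply on $\Xi$, and on $\X\times\Xi$ with the maximum metric. The functions $h^\nu$ {\em epi-converge} to $h:\X\to\RR$ if, for every $x\in\X$,
\begin{align}
\liminf_{(\nu,y)\to(+\infty,x)}h^\nu(y)&\ge h(x),\label{eq:lower}\\
\limsup_{\nu\to+\infty}h^\nu(x^\nu)&\le h(x)\quad\mbox{for some sequence }x^\nu\to x.\label{eq:upper}
\end{align}
This is the usual notion: \eqref{eq:lower} says that $\liminf_\nu h^\nu(x^\nu)\ge h(x)$ along every sequence $x^\nu\to x$, so $h^\nu(x^\nu)\to h(x)$ along the one in \eqref{eq:upper}. Condition \eqref{eq:upper} is automatic when $h(x)=+\infty$.

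The convention for $\E^P$ preserves three familiar rules:
\begin{align}
\E^P[g]&\le\E^P[g']&&\mbox{if } g\le g'\ P\mbox{-a.e.};\label{eq:mono}\\
\E^P[b+g]&=\E^P[b]+\E^P[g]&&\mbox{if $b$ is bounded};\label{eq:add}\\
\E^P[-g]&=-\E^P[g]&&\mbox{if }\E^P[g]<+\infty.\label{eq:sign}
\end{align}
Indeed, these are standard when the positive parts of $g$ and $g'$ are integrable. If $g'_+$ is not integrable, the right side of \eqref{eq:mono} is $+\infty$. If $g_+$ is not, both sides of \eqref{eq:add} are $+\infty$.

The following is needed only for Lemma~\ref{lm:suslin} and Theorem~\ref{th:suslin}. For $\kappa\in\N$, the {\em Pasch-Hausdorff envelope} of $h:\X\to\RR$ is
\[
h_\kappa(x):=\inf_{y\in\X}\big\{h(y)+\kappa d_\X(x,y)\big\}.
\]
For an integrand $f$, we let $f_\kappa(\xi,\cdot)$ be the envelope of $f(\xi,\cdot)$. When $\X$ is Suslin, the projection onto $\Xi$ of a set in $\F\otimes\B(\X)$ belongs to the completion of $\F$ under any probability \cite[Theorem III.23]{CV}. If $f$ is $\F\otimes\B(\X)$-measurable, then each set $\{\xi:f_\kappa(\xi,x)<t\}$ is such a projection, and so $E^P[f_\kappa]$ is defined.

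\section{Main Results}

We take the two settings in turn. Lemma~\ref{lm:suslin} and Theorem~\ref{th:suslin} concern Suslin spaces; they contain \cite[Lemma 3.1]{FKR} and correct \cite[Theorem 3.2]{FKR}. Theorems~\ref{th:fatou} and~\ref{th:epi} concern weak convergence and are \cite[Theorems 3.3 and 3.7]{FKR}. Their proofs, which are the main point of the paper, do not depend on the first two results.

\begin{lemma}\label{lm:suslin}{\rm(parametric Fatou's lemma on Suslin spaces)}
Let $\X$ be Suslin, let $P,P^\nu$ be probabilities on $(\Xi,\F)$, and let $f,f^\nu$ be integrands, $\nu\in\N$. Assume that
\begin{itemize}
\item[{\rm(i)}] the integrands are $\F\otimes\B(\X)$-measurable, and $f(\xi,\cdot)$ is lower semicontinuous (lsc) for $P$-a.e.\ $\xi$;
\item[{\rm(ii)}] for some dense $\X_0\subset\X$ and some $\kappa_0\in\N$, all $x_0\in\X_0$ and all integers $\kappa\ge\kappa_0$ satisfy
\[
\liminf_{\nu\to+\infty}E^{P^\nu}[f^\nu_\kappa](x_0)\ge E^P[f_\kappa](x_0)>-\infty.
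\]
\end{itemize}
Then
\[
\liminf_{(\nu,y)\to(+\infty,x)}E^{P^\nu}[f^\nu](y)\ge E^P[f](x)>-\infty\qquad\mbox{for all }x\in\X.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{th:suslin}{\rm(epi-convergence on Suslin spaces)}
In addition to the assumptions of Lemma~\ref{lm:suslin}, let $\X^0\subset\X$ be such that
\begin{itemize}
\item[{\rm(i)}] $\limsup_{\nu}E^{P^\nu}[f^\nu](z)\le E^P[f](z)$ for all $z\in\X^0$;
\item[{\rm(ii)}] whenever $E^P[f](x)<+\infty$, there are $z_k\in\X^0$ with $z_k\to x$ and $E^P[f](z_k)\to E^P[f](x)$.
\end{itemize}
Then $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$.
\end{theorem}
\begin{proof}
Lemma~\ref{lm:suslin} gives \eqref{eq:lower} and $E^P[f]>-\infty$. For $x$ and $z_k$ as in (ii), use (i) to choose $\nu_1<\nu_2<\cdots$ with $E^{P^\nu}[f^\nu](z_k)\le E^P[f](z_k)+1/k$ for $\nu\ge\nu_k$. Setting $x^\nu:=z_k$ for $\nu_k\le\nu<\nu_{k+1}$ yields \eqref{eq:upper}.
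\end{proof}

In place of (ii), \cite[Theorem 3.2]{FKR} asks only that $\X^0$ be countable and dense. This is insufficient, even for a fixed bounded lsc integrand. Take $\Xi=\X=[0,1]$, let $P^\nu$ and $P$ be the unit masses at $1/\nu$ and $0$, and put
\[
f^\nu(\xi,x)=f(\xi,x):=\h\big\{(\xi,x)\ne(0,0)\big\},\qquad \X_0=\X^0:=\mathbb{Q}\cap(0,1].
\]
Since $E^{P^\nu}[f^\nu_\kappa]\equiv1\ge E^P[f_\kappa]\ge0$, the assumptions of Lemma~\ref{lm:suslin} hold. Both sides of the inequality in Theorem~\ref{th:suslin}(i) equal $1$. However, $E^{P^\nu}[f^\nu]\equiv1$ and $E^P[f](0)=0$, so \eqref{eq:upper} fails at $x=0$.

Moreover, no weaker condition on $P$, $f$, and a countable set $\X^0$ can replace (ii). Given data satisfying the other assumptions, change $P^\nu$ to $P$, and let $f^\nu$ equal $f$ on $\Xi\times\X^0$ and $+\infty$ elsewhere. Those assumptions still hold, since $f^\nu\ge f$ with equality on $\Xi\times\X^0$. If epi-convergence takes place and $E^P[f](x)<+\infty$, then the sequence in \eqref{eq:upper} eventually lies in $\X^0$ and has the property required in (ii).

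We now come to weakly convergent probabilities. Neither space needs to be separable or complete.

\begin{theorem}\label{th:fatou}{\rm(parametric Fatou's lemma under weak convergence; \cite[Theorem 3.3]{FKR})}
Let $\X$ and $\Xi$ be metric spaces, let the probabilities $P^\nu$ on $\Xi$ converge weakly to $P$, and let $f,f^\nu$ be integrands, $\nu\in\N$. Assume that $x\in\X$ satisfies
\begin{itemize}
\item[{\rm(i)}] $\liminf_{K\to+\infty}r(K)=0$, where
\[
r(K):=\liminf_{(\nu,y)\to(+\infty,x)}\E^{P^\nu}\big[f^\nu(\xi,y)\h\{f^\nu(\xi,y)\le-K\}\big];
\]
\item[{\rm(ii)}] $\displaystyle\liminf_{(\nu,y,\zeta)\to(+\infty,x,\xi)}f^\nu(\zeta,y)\ge f(\xi,x)$ for $P$-a.e.\ $\xi$.
\end{itemize}
Then
\[
\liminf_{(\nu,y)\to(+\infty,x)}E^{P^\nu}[f^\nu](y)\ge E^P[f](x).
\]
\end{theorem}
\begin{proof}
Since $r(K)\le0$ for $K>0$, (i) means that $r(K)\to0$. Fix $K>0$ with $r(K)$ finite, and for $n\in\N$ define
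\begin{equation}\label{eq:g}
g_n(\xi):=\inf_{(\nu,y)\in N_n(x),\ \zeta\in\Xi}\ \min\Big\{n,\ \max\big\{f^\nu(\zeta,y),\ n\,d_\Xi(\xi,\zeta)-K\big\}\Big\}.
\end{equation}
As a function of $\xi$, each term in the infimum is $n$-Lipschitz with values in $[-K,n]$, and hence so is $g_n$. Raising $n$ raises the terms and shrinks $N_n(x)$, so $g_n\le g_{n+1}$.

Let $\xi$ satisfy the inequality in (ii) and let $t<f(\xi,x)$ be real. There is $m\in\N$ such that $f^\nu(\zeta,y)>t$ whenever $(\nu,y)\in N_m(x)$ and $d_\Xi(\xi,\zeta)<1/m$. Thus $g_n(\xi)\ge\min\{n,\,t,\,n/m-K\}$ for $n\ge m$, and this minimum is $t$ for large $n$. Therefore $\lim_n g_n\ge f(\cdot,x)$ $P$-a.e., and monotone convergence and \eqref{eq:mono} give
\begin{equation}\label{eq:mct}
\lim_{n\to+\infty}\E^P[g_n]\ge E^P[f](x).
\end{equation}

For $(\nu,y)\in N_n(x)$, the choice $\zeta=\xi$ in \eqref{eq:g} shows that $g_n(\xi)\le\max\{f^\nu(\xi,y),-K\}$. As $-K<0$, it follows that
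\begin{equation}\label{eq:key}
f^\nu(\xi,y)\ \ge\ g_n(\xi)+f^\nu(\xi,y)\h\{f^\nu(\xi,y)\le-K\}\qquad\mbox{for all }\xi\in\Xi.
\end{equation}
Integrate \eqref{eq:key} with respect to $P^\nu$, using \eqref{eq:mono} and \eqref{eq:add}. Because $g_n$ is bounded and continuous, $\E^{P^\nu}[g_n]\to\E^P[g_n]$ as $\nu\to+\infty$, and so
\[
\liminf_{(\nu,y)\to(+\infty,x)}E^{P^\nu}[f^\nu](y)\ge\E^P[g_n]+r(K).
\]
Let $n\to+\infty$ using \eqref{eq:mct}, and then let $K\to+\infty$.
\end{proof}

\begin{theorem}\label{th:epi}{\rm(epi-convergence under weak convergence; \cite[Theorem 3.7]{FKR})}
Let the assumptions of Theorem~\ref{th:fatou} hold at every $x\in\X$. Assume also that each $x$ with $E^P[f](x)<+\infty$ is the limit of a sequence $x^\nu\in\X$ for which
\begin{itemize}
\item[{\rm(i)}] $\displaystyle\limsup_{K\to+\infty}\,\limsup_{\nu\to+\infty}\,\E^{P^\nu}\big[f^\nu(\xi,x^\nu)\h\{f^\nu(\xi,x^\nu)\ge K\}\big]=0$;
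\item[{\rm(ii)}] $\displaystyle\limsup_{(\nu,\zeta)\to(+\infty,\xi)}f^\nu(\zeta,x^\nu)\le f(\xi,x)$ for $P$-a.e.\ $\xi$.
\end{itemize}
Then $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:fatou} gives \eqref{eq:lower}. For \eqref{eq:upper}, let $E^P[f](x)<+\infty$. Conditions (i) and (ii) are exactly those of Theorem~\ref{th:fatou} for the integrands $(\xi,y)\mapsto-f^\nu(\xi,x^\nu)$ and $(\xi,y)\mapsto-f(\xi,x)$, which do not depend on $y$. Hence
\[
\liminf_{\nu\to+\infty}\E^{P^\nu}\big[-f^\nu(\xi,x^\nu)\big]\ge\E^P\big[-f(\xi,x)\big].
\]
By (i), for some $K>0$ and all large $\nu$,
\[
E^{P^\nu}[f^\nu](x^\nu)\le K+\E^{P^\nu}\big[f^\nu(\xi,x^\nu)\h\{f^\nu(\xi,x^\nu)\ge K\}\big]<+\infty.
\]
Thus \eqref{eq:sign} applies to both sides, and $\limsup_\nu E^{P^\nu}[f^\nu](x^\nu)\le E^P[f](x)$.
\end{proof}

For comparison, the proof of Theorem~\ref{th:epi} in \cite{FKR}, traced through its references, has the following stages:
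\begin{itemize}
\item[(a)] the portmanteau inequality for bounded lsc functions;
\item[(b)] Fatou's inequality for nonnegative functions \cite[Theorem 1.1]{FKZ}, proved in the bounded case by lsc regularization and monotone convergence, and then in general by truncation and the classical Fatou's lemma;
\item[(c)] its extensions to functions with minorants \cite[Section 4]{FKZ} and to asymptotically uniformly integrable negative parts \cite[Theorem 2.4]{FKL};
\item[(d)] a dichotomy that handles expectations of the form $\infty-\infty$ \cite[Lemma 3.5]{FKR}, applied separately to lower and upper limits \cite[Theorem 3.4 and Corollary 3.6]{FKR};
\item[(e)] the choice of a sequence attaining the joint lower limit, which restores the parameter.
\end{itemize}
The level-set argument of \cite[Lemma 3.3]{AGS} can replace the bounded case of (b). It uses the portmanteau theorem, Cavalieri's formula, and Fatou's lemma, and leaves unbounded functions and the parameter still to be treated.

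Formula \eqref{eq:g} takes the place of all five stages. Since $g_n$ is bounded and continuous, the definition of weak convergence applies to it as it stands. The one index $n$ controls the tail of the sequence, the neighborhood of $x$, the Lipschitz modulus, and the upper truncation, so a single monotone limit removes all four. Finally, the proof of Theorem~\ref{th:fatou} uses $f$ only through \eqref{eq:mono}, and never has to ask which parts of $f$ are integrable.

\section{Applications}

We record one consequence in each setting.

\subsection{Empirical Distributions}

The assumption added in Theorem~\ref{th:suslin} is no obstacle to almost sure results, because it can always be met with a countable $\X^0$. Indeed, a Suslin metric space is separable, so the set $\{(x,E^P[f](x)):E^P[f](x)\in\R\}$ has a countable dense subset, whose projection onto $\X$ serves as $\X^0$.

For example, let $f^\nu=f\ge0$ satisfy Lemma~\ref{lm:suslin}(i), and let $P^\nu$ be the empirical distribution of the first $\nu$ terms of an independent sample from $P$. Take $\X^0$ as above and $\X_0$ countable and dense. The remaining assumptions are countably many inequalities, each of which holds almost surely by the strong law of large numbers for nonnegative variables. Thus $E^{P^\nu}[f]$ epi-converges to $E^P[f]$ almost surely, as is known from \cite{ArtsteinWets,Hess}.

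\subsection{Bounds before the Limit}

The functions $g_n$ do not depend on the probabilities, and so \eqref{eq:key} also gives an estimate for fixed $\nu$. Let $d_{\rm BL}(Q,P)$ be the supremum of $|\E^Q[g]-\E^P[g]|$ over all $1$-Lipschitz functions $g:\Xi\to[-1,1]$. For $n\ge K$, the function $g_n/n$ is of this kind. Consequently, for all $(\nu,y)\in N_n(x)$ and every probability $Q$ on $\Xi$,
\[
E^{Q}[f^\nu](y)\ge\E^P[g_n]-n\,d_{\rm BL}(Q,P)+\E^{Q}\big[f^\nu(\xi,y)\h\{f^\nu(\xi,y)\le-K\}\big].
\]
The three terms account separately for the change of integrand, the change of probability, and the lower tail.

\appendix

\section{Proof of Lemma~\ref{lm:suslin}}\label{app}

As in \cite{HessSeri,FKR}, we compare with the envelopes and then let $\kappa\to+\infty$. The saving comes from integrating the triangle inequality at once, so that the envelopes of the expectation functions are never formed.

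We need two standard facts about $h:\X\to\RR$. First, for all $y,z\in\X$ and with infinite values allowed,
\begin{equation}\label{eq:tri}
h(y)\ge h_\kappa(y)\ge h_\kappa(z)-\kappa d_\X(y,z).
\end{equation}
Second, if $h$ is lsc and $h_{\kappa_0}(x)$ is finite, then $h_\kappa(x)\uparrow h(x)$. To see this, let $t<h(x)$ be real and choose $\delta>0$ such that $h(y)>t$ when $d_\X(x,y)<\delta$. For $\kappa\ge\kappa_0$ one has $h_\kappa(x)\ge\min\{t,\,h_{\kappa_0}(x)+(\kappa-\kappa_0)\delta\}$, and this minimum is $t$ for large $\kappa$.

\begin{proof}[Proof of Lemma~\ref{lm:suslin}]
Fix $x$ and let $L$ be the joint lower limit in the conclusion. Let $x_0\in\X_0$ and $\kappa\ge\kappa_0$. Integrating \eqref{eq:tri} gives $E^{P^\nu}[f^\nu](y)\ge E^{P^\nu}[f^\nu_\kappa](x_0)-\kappa d_\X(y,x_0)$. By (ii) and another use of \eqref{eq:tri},
\[
L\ge E^P[f_\kappa](x_0)-\kappa d_\X(x,x_0)\ge E^P[f_\kappa](x)-2\kappa d_\X(x,x_0).
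\]
Since $\X_0$ is dense, $L\ge E^P[f_\kappa](x)$. Likewise,
\[
E^P[f](x)\ge E^P[f_{\kappa_0}](x)\ge E^P[f_{\kappa_0}](x_0)-\kappa_0d_\X(x,x_0)>-\infty.
\]
If $L=+\infty$, we are done. Otherwise $E^P[f_{\kappa_0}](x)$ is finite, so $f_{\kappa_0}(\cdot,x)$ is $P$-integrable and in particular finite $P$-a.e. By (i) and the second fact, $f_\kappa(\cdot,x)\uparrow f(\cdot,x)$ $P$-a.e. Monotone convergence now yields $L\ge\lim_\kappa E^P[f_\kappa](x)=E^P[f](x)$.
\end{proof}

\end{document}
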